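# Two-sided Cobham Bounds for the M/G/n Queueing System with Non-preemptive Priority and Regular Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the stationary M/G/n queue with any fixed number of non-preemptive priority classes, each with its own service law. The laws are assumed to have all moments, bounded hazard rates and densities of finite weighted variation. The total load lies in $[\rho_0,1)$ for an arbitrary fixed $\rho_0>0$. We prove that the mean waiting time of every class lies between two constant multiples of Cobham's formula for exponential service, with constants independent of the number of servers and of the arrival rates. We also obtain the order of all higher moments, Gaussian bounds for the number of servers held by each class, and the exact leading term of the mean in two opposite regimes. An example shows that the second-moment bound fails if low-priority services have constant length.

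## 1. Introduction

Call centers, hospitals and computing clusters let several kinds of customers share one pool of servers, and they protect the urgent kinds by priority. A designer needs to know how the delay of each kind depends on the loads and on the size of the pool.

Under preemptive priority a customer is never affected by lower classes. Under non-preemptive priority every service runs to its end, so each class is affected by all the others. For $n$ servers and one exponential service law of rate $\mu$ common to all classes, Cobham [2] found the mean waiting time of class $k$:

$$\mathbb EW_k=\frac{\mathsf C(n,\rho)}{n\mu(1-\sigma_{k-1})(1-\sigma_k)}.\tag{1}$$

Here $\sigma_k$ is the load of the first $k$ classes, $\rho$ is the total load, and $\mathsf C$ is Erlang's delay probability. Real classes have different, non-exponential service times. We ask whether (1) still gives the right order of magnitude.

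Zhao and Hu [1] treated one server and two classes with a common exponential law. They added the state of the server as a variable, and they proposed to handle more classes by folding several Poisson streams into one. Kella and Yechiali [3] and Zuk and Kirszenblat [5] obtained distributions for several servers and a common exponential law. Gail, Hantler and Taylor [4] allowed two different exponential laws. Williams [6] and Al Hanbali et al. [7] proposed approximations beyond the exponential case. For many servers, Gamarnik and Stolyar [8] proved tightness on the scale $\sqrt n$ with exponential services. Atar, Kaspi and Shimkin [9] derived a fluid limit with general services and reneging, and [10] proved its convergence to equilibrium for certain class-independent laws. For a single class, Li and Goldberg [11] and Hong [12] bounded the mean queue length by $O(1/(1-\rho))$ uniformly in $n$, with renewal arrivals and explicit constants. They compare the servers with independent renewal processes, which is not possible when the law of the next service depends on the queue. Hong also notes that, even for one class, the true order for $1-\rho\gg n^{-1/2}$ is known only in special models.

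In this article we prove, under Assumptions 1–4 below, that for every $p\ge1$

$$c\,\frac{\mathsf C(n,\rho)}{[n(1-\sigma_{k-1})(1-\sigma_k)]^p}\le \mathbb EW_k^p\le C\,\frac{\mathsf C(n,\rho)}{[n(1-\sigma_{k-1})(1-\sigma_k)]^p},\tag{2}$$

with $c,C>0$ independent of $n$ and of the arrival rates. This covers classical heavy traffic, the Halfin–Whitt regime, and loads at which delay is exponentially rare.

The proof starts from the folding proposed in [1]. With unequal service laws the folded classes are no longer one class, but they still give up no server while one of their customers waits. We combine this fact with a convolution equation and an infinite-server comparison of the kind used by Reed [13], and with the description by service ages of Kaspi and Ramanan [14].

## 2. System description

### 2.1 Model description

There are $n$ identical servers, $K\ge1$ classes and an unlimited waiting room. We assume:

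1. The classes arrive in independent Poisson streams of rates $\lambda_i>0$.
2. Service times are independent of each other and of the arrivals. The class-$i$ service time $S_i$ has mean $m_i$, tail $\bar G_i$ and finite moments of all orders. It has a right-continuous density $g_i$ with $\int(1+t)^2|dg_i(t)|<\infty$, and its hazard rate $h_i=g_i/\bar G_i$ is bounded.
3. No server idles while a customer waits, and no service is interrupted. A free server takes the earliest waiting customer of the smallest class index.
4. With $\rho_i=\lambda_im_i/n$ for $1\le i\le K$, $\sigma_k=\rho_1+\dots+\rho_k$ and $\rho=\sigma_K$, we have $\rho_0\le\rho<1$, where $\rho_0>0$ is a fixed constant.

Assumption 2 holds for phase-type laws on $(0,\infty)$, gamma laws of shape at least one, and lognormal laws. We write

$$\Lambda_k=\sum_{i\le k}\lambda_i,\qquad \lambda=\Lambda_K,\qquad \mu=\frac{\lambda}{n\rho},\qquad \gamma_k=n(1-\sigma_k),\qquad \beta_k=\frac{\gamma_k}{\sqrt n},$$

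with $\sigma_0=\Lambda_0=0$, $\gamma=\gamma_K$ and $\beta=\beta_K$. Thus $1/\mu$ is the overall mean service time.

The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$, the service laws and $\rho_0$. From (17) onward they may also depend on the order of the moment considered. The $L^p$ norm is $\|\cdot\|_p$.

### 2.2 State-space description

Let $Q_i(t)$ and $B_i(t)$ be the numbers of class-$i$ customers waiting and in service. Let $R_i(t)$ be the total remaining service time of the latter, and $R=\sum_iR_i$. Let $I(t)$ be the number of idle servers. All paths are right-continuous. The counting measures of class-$i$ arrivals, service starts and departures are $A_i,E_i,D_i$.

The counts become a Markov process when we add the class and the age (elapsed service time) of each customer in service. Then $D_i$ has intensity $H_i(t)=\sum h_i(\text{age})$, summed over the class-$i$ customers in service. The total intensity $H=\sum_iH_i$ satisfies $H\lesssim n$.

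To construct the stationary process, start the system empty. Each service exceeds some fixed length with probability at least $1/2$, so the mean number of starts in a unit interval is bounded. Hence all moments of $\sup_{[t,t+1]}R$ are bounded in $t$. Looking back to the last time a server was idle, the total work at $t$ is at most

$$\sup_{s}\{R(t-s)+\text{work arriving in }(t-s,t]-ns\}.$$

Since $\rho<1$, its moments are also bounded in $t$. The system is therefore empty with probability bounded below, and it regenerates with finite mean cycle length. It has a stationary version on $\mathbb R$ in which work and queue lengths have all moments. We use this version throughout. In it $E_i$ has rate $\lambda_i$ and $\mathbb EB_i=n\rho_i$.

A subscript $[k]$ denotes the sum over classes $1,\dots,k$. Put

$$Y_i=B_i-n\rho_i,\qquad X_k=Y_{[k]},\qquad J_k=n-B_{[k]}=\gamma_k-X_k\ge0.$$

Let $V_k$ be the total service time of the waiting customers of classes $1,\dots,k$. Its conditional mean given the state is $\sum_{i\le k}m_iQ_i$.

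Call a time *$k$-open* if a server is idle then, or if a customer of a class $i>k$ starts service then. Let $\tau_k(t)$ be the supremum of the $k$-open times up to $t$, and let $a_k(t)=t-\tau_k(t)$. Assumption 3 gives the folding property

$$Q_{[k]}(\tau_k(t))=0,\qquad X_k\text{ is nondecreasing on }[\tau_k(t),t].\tag{3}$$

Moreover, if $a_k(t)>0$, then $J_k(t)$ counts customers of classes $i>k$, all of age at least $a_k(t)$.

## 3. Stationary system description

### 3.1 Stationary state-change equations

Functions on $[0,\infty)$ are extended by zero to the left, and $f*E(t)=\int_{(-\infty,t]}f(t-s)E(ds)$. For bounded $\varphi$ define

$$M_i^\varphi(t)=\sum_{\text{class }i\text{ in service}}\varphi(\text{age})-(\varphi\bar G_i)*E_i(t),$$

$$M_i=M_i^1=B_i-\bar G_i*E_i,\qquad \xi_i=\bar G_i*A_i-n\rho_i+M_i.$$

Since $dQ_i=A_i-E_i$, integration by parts gives

$$Q_i-g_i*Q_i=\bar G_i*dQ_i=\xi_i-Y_i.\tag{4}$$

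Put $\Delta_k=\sum_{i\le k}\bar G_i*Q_i$ and $\Gamma_k=\sum_{i\le k}g_i*Q_i$. Both are absolutely continuous. Summing (4) and using the bounded hazard rates, we get

$$Q_{[k]}+X_k=\xi_{[k]}+\Gamma_k,\qquad \Delta_k'=\xi_{[k]}-X_k,\qquad 0\le\Gamma_k\lesssim\Delta_k.\tag{5}$$

**Inversion.** Consider the convolution algebra of measures $b\delta_0+f\,dt$ on $[0,\infty)$ with $\int(1+t)^2|f|\,dt<\infty$. By the Wiener–Gelfand theorem [16, Ch. 4], an element is invertible if $b\ne0$ and its Laplace transform has no zero in $\operatorname{Re}s\ge0$.

The element $\delta_0+(\bar G_i-g_i)dt$ has transform $(1+s)(1-\hat g_i(s))/s$. This equals $m_i$ at $s=0$ and is nonzero elsewhere, because $|\hat g_i(s)|<1$ there. For right-continuous $f$, convolve the inverse of this element with $df+f\,dt$. We obtain a signed measure $\nu=\nu_{i,f}$ such that

$$f=\nu*\bar G_i,\qquad \int(1+t)^2|\nu|(dt)\lesssim\int(1+t)^2(|df|+|f|\,dt),$$

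whenever the right side is finite. Consequently

$$f*E_i=\nu_{i,f}*(B_i-M_i),\qquad f*dQ_i=\nu_{i,f}*(\xi_i-Y_i).\tag{6}$$

Taking $f=g_i$ and $f=F_i$, where $F_i(t)=\int_t^\infty\bar G_i$, gives

$$\Gamma_k'=\sum_{i\le k}\nu_{i,g_i}*(\xi_i-Y_i),\qquad \sum_{i\le k}m_iQ_i-\Delta_k=\sum_{i\le k}\nu_{i,F_i}*(\xi_i-Y_i).\tag{7}$$

**Size of the noise.** Order the customers by starting time. Condition on all arrival epochs and on the service times of earlier starters. Then the class, arrival time and starting time of the next customer are known, and its service time still has its original law. So a sum over customers of functions of their own data, minus the conditional means, is a martingale.

We use three standard inequalities. Here $M$ is a martingale with increments $e_j$ and predictable variation $\langle M\rangle$, and the $z_j\ge0$ are adapted:

$$\|\max|M|\|_p\le C\big(\sqrt p\,\|\langle M\rangle^{1/2}\|_p+p\,\|\max_j|e_j|\|_p\big),\qquad p\ge2,\tag{8}$$

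$$\mathbb E\Big(\sum z_j\Big)^p\le C_p\Big[\mathbb E\Big(\sum\mathbb E[z_j\mid\text{past}]\Big)^p+\mathbb E\sum z_j^p\Big],\qquad p\ge1,\tag{9}$$

$$\mathbb P(M\ge x,\ \langle M\rangle\le v)\le\exp\big(-\tfrac x2\log(1+x/v)\big)\qquad\text{if }|e_j|\le1.\tag{10}$$

See [17], [18] and [19], respectively. By discretization they also apply to counting processes and Poisson integrals.

Call a stationary process $\phi$ *small* if

$$\Big\|\sup_{[0,1]}|\phi|\Big\|_p\le C(\sqrt{np}+p)\qquad\text{for all }p\ge2.\tag{11}$$

A small process satisfies $\mathbb P(|\phi(0)|>z)\le Ce^{-c\min(z^2/n,\,z)}$.

The martingale defining $M_i^\varphi(0)$ has bounded increments, and its predictable variation is at most $C\bar G_i*E_i(0)\le C(n+|M_i(0)|)$. Apply (8) first with $\varphi=1$ and then with general $\varphi$. This gives $\|M_i^\varphi(0)\|_p\lesssim\sqrt{np}+p$. The same bound holds for the centered Poisson integrals $\bar G_i*A_i-n\rho_i$ and $g_i*A_i-\lambda_i$. Moreover,

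$$dM_i=-(D_i-H_i\,dt)-M_i^{h_i}dt,\qquad d(\bar G_i*A_i)=(A_i-\lambda_i\,dt)-(g_i*A_i-\lambda_i)\,dt.$$

By (8) and Minkowski's inequality, $M_i$, $\xi_i$ and $\int_{t-1}^t|M_i^\varphi|$ are all small.

We shall use two envelopes:

$$\phi^\sharp(t)=\sup_{s\ge0}\frac{|\phi(t-s)|}{(1+s)^{1/4}},\qquad \phi^\flat(t)=\sup_{s>0}\frac1s\int_{t-s}^t|\phi|.$$

Both preserve smallness. For $\sharp$, sum the $p$-th powers over unit intervals, with $p\ge8$. For $\flat$, apply the maximal ergodic inequality to the suprema over unit intervals. Note that $\phi^\sharp(t-s)\le(1+s)^{1/4}\phi^\sharp(t)$, so $(\phi^\sharp)^\sharp=\phi^\sharp$.

### 3.2 Solving the stationary equations

We now bound every $Y_i$, path by path, by a small process.

**Lower bound for $X_k$.** For a constant $r$ to be chosen, let $\varphi=1_{[r,\infty)}$ and

$$\omega_0=\Big(1+\sum_i\Big[|\xi_i|+|M_i|+\int_{\cdot-1}^{\cdot}|M_i^\varphi|\Big]\Big)^\sharp,\qquad \omega=(\omega_0+\omega_0^\flat)^\sharp.$$

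Both are small. By (3) and (5), with $\tau=\tau_k(t)$,

$$X_k(t)\ge X_k(\tau)=\xi_{[k]}(\tau)+\Gamma_k(\tau)\ge\xi_{[k]}(\tau).\tag{12}$$

Hence the negative part satisfies $X_k^-(t)\lesssim\omega_0(t)$ when $a_k(t)\le r+1$.

Suppose instead that $a_k(t)>r+1$. Then for $v\in[t-1,t]$,

$$J_k(t)\le J_k(v)=\sum_{i>k}\big[(\varphi\bar G_i)*E_i(v)+M_i^\varphi(v)\big].$$

Apply (6), use $B_i\le J_k\le\gamma_k+X_k^-$ for $i>k$, and average over $v$. The weighted norm of $\nu_{i,\varphi\bar G_i}$ tends to zero as $r\to\infty$. So we can fix $r$ such that

$$J_k(t)\le\tfrac12\big(\gamma_k+(X_k^-)^\sharp(t)\big)+C\omega_0(t).$$

In both cases $X_k^-\le\frac12(X_k^-)^\sharp+C\omega_0$. Take $\sharp$ of both sides, which are finite because $|X_k|\le n$. We conclude that

$$X_k\ge-C\omega_0\ \text{ always},\qquad X_k\ge\tfrac12\gamma_k-C\omega_0\ \text{ when }a_k>r+1.\tag{13}$$

In particular, $\Delta_k'\le C\omega_0$.

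**Upper bound for $X_k$.** Put $x=\omega+\sum_iY_i^\sharp$, so that $x^\sharp=x$. We claim that for each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that

$$X_k\le\varepsilon x+C_\varepsilon\omega.\tag{14}$$

We prove this at time $0$, writing $x,\omega$ for their values there. Let $\delta$ be a sufficiently small constant, $T=(\delta\varepsilon^2)^{-2}$ and $C_\varepsilon=T/(\delta\varepsilon)$. Since $X_k\le\min(\gamma_k,x)$, we may assume

$$\varepsilon x<\gamma_k,\qquad T\omega<\delta\varepsilon x.$$

First we bound $\Delta_k$ at $t=-T$. By (3) and (7), $\Delta_k(\tau_k(t))\lesssim x(\tau_k(t))$. Put $s=a_k(t)$ and integrate (5) from $\tau_k(t)$, using (13):

$$\Delta_k(t)\le Cx(t)(1+s)^{1/4}+Cs\,\omega(t)-\tfrac12\gamma_k(s-r-1)^+.$$

Here $C\omega(t)\le\gamma_k/4$ if $\delta$ is small. Maximizing over $s$ gives

$$\Delta_k(-T)\lesssim x(-T)+x(-T)^2/\gamma_k\lesssim x\sqrt T/\varepsilon.\tag{15}$$

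Next we find a time at which $\Delta_k$ is much smaller. For $j\le k$ we have $0\le\Delta_j\le\Delta_k$. Therefore (5), (13) and (15) give

$$\frac1T\int_{-T}^0|X_j|=\frac1T\int_{-T}^0(X_j+2X_j^-)\le\frac{\Delta_k(-T)}T+C\omega\lesssim\delta\varepsilon x.$$

The same bound holds for the average of $|Y_i|+|\xi_i|$ for each $i\le k$. Consider

$$\psi(t)=|X_k(t)|+\omega_0(t)+\Big|\sum_{i\le k}m_iQ_i(t)-\Delta_k(t)\Big|+\int_{t-r-1}^t|\Gamma_k'|.$$

Its average over $[-T/3,0]$ is $O(\delta\varepsilon x)$. Indeed, in (7) the parts of the measures on $[0,T/2]$ are controlled by the averages just estimated, and the remaining parts contribute $O(xT^{-7/4})$. So there is $t_0\in[-T/3,0]$ with $\psi(t_0)\lesssim\delta\varepsilon x\le\delta\gamma_k$.

For small $\delta$, the second part of (13) forces $a_k(t_0)\le r+1$. With $\tau=\tau_k(t_0)$, (5) and (12) then give

$$Q_{[k]}(t_0)\le\xi_{[k]}(t_0)-\xi_{[k]}(\tau)+\Gamma_k(t_0)-\Gamma_k(\tau)\lesssim\psi(t_0).$$

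Hence $\Delta_k(t_0)\lesssim\psi(t_0)$. Finally, by (5) and $\Delta_k'\le C\omega_0$,

$$X_k(0)\le\xi_{[k]}(0)+C\Delta_k(0)\lesssim\Delta_k(t_0)+T\omega\lesssim\delta\varepsilon x.$$

This proves (14) for small $\delta$.

**Consequences.** Since $Y_i=X_i-X_{i-1}$, (13) and (14) give $x\le2K\varepsilon x+C_\varepsilon'\omega$. Taking $\varepsilon=1/(4K)$ yields $x\lesssim\omega$. Integrating $\Delta_k'\le C\omega_0$ from $\tau_k$ and using (7), we obtain

$$\sum_i|Y_i|\lesssim\omega,\qquad \Delta_k+Q_{[k]}\lesssim(1+a_k)\,\omega.\tag{16}$$

We also have, for each $p$,

$$\|H-\lambda\|_p\lesssim\sqrt n,\qquad\Big\|\sup_{[0,1]}|R_i-\mathbb ER_i|\Big\|_p\lesssim\sqrt n.\tag{17}$$

To see this, write $H_i=g_i*E_i+M_i^{h_i}$ and $R_i=F_i*E_i+\tilde M_i$. By (6) and (16), both convolutions differ from their means by $O(\omega)$. The variable $\tilde M_i(0)$ is a martingale sum over customers, and

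$$\tilde M_i(t)-\tilde M_i(0)=\sum_{\text{class-}i\text{ starts in }(0,t]}(S-m_i)-\int_0^tM_i.$$

For $t\le1$, both martingales have predictable variation $O(n+\omega(1))$ by (6). The $p$-th powers of their increments have expected sum $O(n)$. Thus (8) gives (17).

## 4. Performance evaluation

### 4.1 State probabilities of the servers

Let $\chi=1\{I=0\}$ and let $\Pi=\mathbb E\chi$ be the probability of delay. We estimate $\Pi$ by an elementary comparison.

Feed the same customers, with the same service times, into an infinite-server system. Its population $N^\infty$ is Poisson with mean $n\rho$. Write $\pi_j=\mathbb P(N^\infty=j)$, $y=n-N^\infty$ and $u=1/(1-\rho)=\sqrt n/\beta$. Erlang's delay probability is

$$\mathsf C(n,\rho)=\frac{u\pi_n}{\sum_{j<n}\pi_j+u\pi_n}\asymp\min(1,u\pi_n).$$

The ratio $\pi_{j+1}/\pi_j=n\rho/(j+1)$ gives $\pi_{n+j}\le\rho^j\pi_n$ and $\pi_{n-j}\le\rho^{-j}\pi_n$. It also gives $\pi_{n+j}\asymp\pi_n$ for $0\le j\le\min(u,\sqrt n)$. Stirling's formula gives $\pi_n\asymp n^{-1/2}\rho^ne^\gamma$, and $e^{-C\beta^2}\le\rho^ne^\gamma\le1$. Hence $\mathbb P(y\le0)\asymp\mathsf C(n,\rho)$, and for integers $j\ge0$

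$$\mathbb P(y\le-j)\le\rho^j\,\mathbb P(y\le0),\qquad\mathbb P(y\le j)\lesssim e^{Cj/u}\,\mathbb P(y\le0).\tag{18}$$

Every customer leaves the real system no earlier than the infinite-server one. Let $Z\ge0$ be the difference of the two populations. Then

$$B_{[K]}-N^\infty=\min(Z,y),\qquad Q_{[K]}=(Z-y)^+,\qquad\chi=1\{Z\ge y\}.\tag{19}$$

The first expression has mean zero, so $\mathbb E[\chi y^+]\le\mathbb Ey^-\le u\,\mathbb P(y\le0)$. It follows that

$$\mathbb P(y\le0)\le\Pi\le\mathbb P(y\le u)+\mathbb E[\chi y^+]/u\lesssim\mathbb P(y\le0).$$

Together with (16) and $|Y_i|\le n$, this proves our first theorem.

**Theorem 1:** Under Assumptions 1–4, for every class $i$ and all $z>0$,

$$\mathbb P(|B_i-n\rho_i|>z)\le Ce^{-cz^2/n}.$$

The probability that all servers are busy satisfies

$$\Pi\asymp\mathsf C(n,\rho)\asymp\frac{\rho^ne^\gamma}{1+\beta}\gtrsim e^{-C\beta^2}.\tag{20}$$

### 4.2 The system seen by a delayed customer

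Because $\Pi$ may be exponentially small, we need estimates relative to it. Put

$$\mathbb E^*\phi=\mathbb E[\chi\phi]/\Pi,\qquad\|\phi\|_p^*=(\mathbb E|\phi|^p/\Pi)^{1/p}.$$

Hölder's and Minkowski's inequalities hold for $\|\cdot\|_p^*$. If $\phi$ vanishes when $\chi=0$, this is the conditional norm given that all servers are busy. Comparing with the conditional norm of order $p+\beta^2$ and using (11) and (20), we get

$$\|\chi\omega\|_p^*\lesssim\sqrt n+\gamma.\tag{21}$$

Let $\zeta=\chi|H-n\mu|$. The aim of this subsection is to prove, for every $p\ge2$,

$$\|a_k\|_p^*\lesssim1+\beta_k^{-2},\qquad\|Q_{[k]}\|_p^*\lesssim\sqrt n+\frac n{\gamma_k},\qquad\|\zeta\|_p^*\lesssim\sqrt{n(1+\beta)}.\tag{22}$$

Let $\bar\beta$ be a large constant, depending on $p$, which is determined in Case 2.

**Case 1: $\beta\le\bar\beta$.** Here $\Pi\asymp1$, so ordinary norms suffice. The third bound follows from (17), since $n\mu-\lambda=\mu\gamma$.

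For $s=a_k(0)$, conservation of work on $(-s,0]$ gives

$$V_k(0)+\gamma_ks=\big[\text{work of classes }\le k\text{ arriving in }(-s,0]\big]-n\sigma_ks+R(-s)-R(0).$$

Let $\Phi(t)$ be the supremum over $s\le t$ of the absolute value of the right side. By (8) and (17), $\|\Phi(t)\|_q\lesssim\sqrt{nt}$ for $t\ge1$ and every $q$. With $t_j=2^j(1+\beta_k^{-2})$,

$$\mathbb P(t_j<a_k\le t_{j+1})\le\mathbb P(\Phi(t_{j+1})\ge\gamma_kt_j)\lesssim2^{-jq/2}.$$

For large $q$ this gives the first bound. Since $V_k\le\Phi(a_k)$, the Cauchy–Schwarz inequality on each of these events gives $\|V_k\|_p\lesssim\sqrt{nt_0}$. The second bound follows, because $\|Q_{[k]}\|_p\lesssim\|V_k\|_p$ by Jensen's inequality.

**Case 2: $\beta>\bar\beta$.** Since $a_k\le a_K$ and $Q_{[k]}\le Q_{[K]}$, it suffices to treat $k=K$. Write $a,Q,\xi,\Delta,\Gamma$ for the quantities with this index.

*Step 1. A first bound.* Let $s\le a(0)<s+1$, with $s$ a large integer. Then $X_K=\gamma$ on $[-s,0]$, so (5) and (16) give

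$$0\le\Delta(0)\le C\omega(0)s^{1/4}+\int_{-s}^0\xi-\gamma s.$$

Thus either $\omega(0)\ge\gamma s^{1/4}$, which has probability at most $Ce^{-c\beta^2s^{1/4}}$, or else $\omega(0)<\gamma s^{1/4}$ and $s^{-1}\int_{-s}^0\xi\ge\gamma/2$.

This average of $\xi$ is a sum of Poisson integrals and of the martingales $s^{-1}\int_{-s}^0M_i$. The Poisson integrals have integrands at most $1$ and variance $O(n/s)$. In the martingales, each customer contributes the centered fraction of $[-s,0]$ that it spends in service. That fraction is at most $\min(1,S/s)$. With $f(t)=\mathbb E[S_i;S_i>t]$, the predictable variation is therefore at most

$$s^{-2}\int_{-s}^0f*E_i\lesssim\frac{n+\omega(0)s^{1/4}}s\lesssim\frac n{\sqrt s},$$

by (6). Inequality (10) and concavity of the logarithm bound the probability of the second alternative by $C\exp(-c\beta^2\log(1+c\sqrt s))$.

Using (20), we get $\mathbb P(s\le a<s+1)\lesssim\Pi s^{-c\beta^2}$ for all $s$ above a constant. So for any given $q$, if $\bar\beta$ is large enough, (16) and (21) yield

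$$\|a\|_q^*\lesssim1,\qquad\|Q\|_q^*\lesssim\gamma.\tag{23}$$

*Step 2. From $\gamma$ to $\sqrt n$.* Put $z=\sqrt n+\|Q\|_p^*$ and $\Theta=\int_0^1Q$. Let $\Xi\ge0$ be the work in the real system minus the work in the infinite-server system.

A customer who waits during the interval $\mathcal W$ contributes $1\{-S\in\mathcal W\}$ to $Z(0)$. It contributes the length of $\mathcal W\cap(-S,0]$ to $\Xi(0)$. The conditional means of these contributions add up to $\Gamma(0)$ and $\Delta(0)$, respectively. In both cases the $p$-th powers have expected sum $O(\mathbb EQ)$. Also $\|\Gamma\|_p^*\lesssim\|\Delta\|_p^*\lesssim\|\Theta\|_p^*$. Hence (9) gives

$$\|Z\|_p^*+\|\Xi\|_p^*\lesssim\|\Theta\|_p^*+z^{1/p}\lesssim z.\tag{24}$$

By (19), $\Xi'=-\min(Z,y)$, so $(\Xi')^+=y^-$. By (18), $\|y^-\|_p^*\lesssim u\le z/\beta$. Stationarity gives

$$\mathbb E\big[(\Xi(0)-\Xi(1))^+\big]^p\le\mathbb E\big(\Xi(0)^p-\Xi(1)^p\big)^+=\mathbb E\big(\Xi(1)^p-\Xi(0)^p\big)^+\le p\,\mathbb E[\Xi^{p-1}y^-].$$

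Since $\int_0^1|\Xi'|=\Xi(0)-\Xi(1)+2\int_0^1y^-$, we obtain

$$\Big\|\int_0^1|\Xi'|\Big\|_p^*\lesssim z\beta^{-1/p}.\tag{25}$$

Fix $\varepsilon>0$, and let $b>0$ be a small number depending on $\varepsilon$. Split $\Theta=\Theta_1+\Theta_2$ into the integrals over $\{y\le b\gamma\}$ and $\{y>b\gamma\}$.

For $\Theta_1$, let $\ell_1$ be the length of $\{t\in[0,1]:y(t)\le b\gamma\}$. If $|t-t'|\ge\varepsilon/4$, the mean number of infinite-server customers present at both times is $n\rho(1-\theta)$, with $\theta\ge c_\varepsilon>0$. The Poisson generating function gives

$$\mathbb P\big(y(t)\le b\gamma,\ y(t')\le b\gamma\big)\le\rho^{n-b\gamma}\,\mathbb E\rho^{-(N^\infty(t)+N^\infty(t'))/2}=\rho^{n-b\gamma}e^{\gamma-n\theta(1-\sqrt\rho)^2}.$$

For small $b$ this is at most $C_\varepsilon\Pi e^{-c_\varepsilon\beta^2}$, by (20). When $\ell_1>\varepsilon$, such pairs $(t,t')$ fill an area of at least $\varepsilon^2/2$. So $\mathbb P(\ell_1>\varepsilon)\le C_\varepsilon\Pi e^{-c_\varepsilon\beta^2}$. Use Hölder's inequality in time on $\{\ell_1\le\varepsilon\}$, and (23) on its complement. This gives

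$$\|\Theta_1\|_p^*\le\sqrt\varepsilon\,z+C_\varepsilon\gamma e^{-c_\varepsilon\beta^2}\le\sqrt\varepsilon\,z+C_\varepsilon\sqrt n.$$

For $\Theta_2$, let $\ell_2$ be the length of $\{t\in[0,1]:Q(t)>0,\ y(t)>b\gamma\}$. On this set $|\Xi'|=y$, so $\ell_2\le\min(1,\int_0^1|\Xi'|/(b\gamma))$. Also $\Theta_2\le(\int_0^1Q^q)^{1/q}\ell_2^{1-1/q}$. Take $q=2p(p+1)$. Then Hölder's inequality, (23), (25) and $\gamma/z\le\beta$ give

$$\|\Theta_2\|_p^*\le\|Q\|_q^*\,(\|\ell_2\|_p^*)^{1-p/q}\le C_\varepsilon\gamma\Big(\frac{z\beta^{-1/p}}\gamma\Big)^{1-p/q}\le C_\varepsilon z\beta^{-1/(2p)}.$$

Since $Q\le Z+y^-$, (24) now yields

$$z\le\big(C\sqrt\varepsilon+C_\varepsilon\beta^{-1/(2p)}\big)z+Cz^{1/p}+C_\varepsilon\sqrt n.$$

Choose $\varepsilon$ small and then $\bar\beta$ large. As $z$ is finite, $z\lesssim\sqrt n$. By (19) we also have $\chi|y|\le Z+y^-$, so

$$\|Q\|_p^*+\|\chi y\|_p^*\lesssim\sqrt n.\tag{26}$$

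Enlarging $\bar\beta$, we may use (26) with exponent $p+1$ as well.

*Step 3. The departure intensity.* Let $H^\infty$ be the sum of the hazard rates in the infinite-server system. Then $H-H^\infty$ is a sum of bounded terms over the customers who had to wait. Their conditional means add up to $-\sum_i(dg_i)*Q_i$, whose starred norm is $O(\sqrt n)$ by (26).

The remaining martingale has predictable variation at most $C\sum_i\bar G_i*(A_i^w+E_i^w)$, where $A_i^w,E_i^w$ count the arrivals and starts of customers who wait. Since $A_i^w-E_i^w=dQ_i$, we have $\bar G_i*E_i^w\le\bar G_i*A_i^w+g_i*Q_i$. The intensity of $A_i^w$ is $\lambda_i\chi$. Hence (9) and (26) bound the starred norms of the predictable variation, of orders $1$ and $p/2$, by $O(n)$. By (8),

$$\|H-H^\infty\|_p^*\lesssim\sqrt n.$$

Write $H^\infty-n\mu=U-\mu y$, with $U=H^\infty-\mu N^\infty$. Given $N^\infty$, the classes and ages in the infinite-server system are independent and identically distributed, and the mean hazard rate is $\mu$. So $U$ is a sum of $N^\infty$ independent bounded centered variables.

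Let $s\ge1$ and let $b'$ be a small constant. Treat $|y|>b's\sqrt n$ by (26), and the complement by (18) and Hoeffding's inequality:

$$\Pi^{-1}\mathbb P\big(\chi=1,\ |U|>s\sqrt{n\beta}\big)\lesssim s^{-p-1}+e^{Cb's\beta}e^{-cs\beta}.$$

For small $b'$ this gives $\|\chi U\|_p^*\lesssim\sqrt{n\beta}$. Together with (26), this bounds $\zeta$ and completes the proof of (22).

### 4.3 Waiting time and average length of each class

By Poisson arrivals, $W_k$ has the law of the wait of an extra class-$k$ customer added to the stationary system at time $0$. This customer affects nobody until it starts, and $W_k>0$ exactly when $\chi=1$.

Fix $k$ and write $Q=Q_{[k]}$, $a=a_k$. For $0\le j\le K$ put

$$\kappa_j=n\mu-\Lambda_j=\mu\gamma+\sum_{i>j}\lambda_i\asymp\gamma_j.$$

**Upper bound.** Let $p$ be a positive integer. Balancing the up- and down-crossings of each level of $Q$ gives

$$\mathbb E^*[(H-\Lambda_k)Q^p]=\Lambda_k\,\mathbb E^*[(Q+1)^p-Q^p].\tag{27}$$

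While all servers are busy, the process $a^p(1+Q)$ rises by $a^p$ at an arrival of class at most $k$. It falls by $a^p$ at every departure, because a departure at $Q=0$ resets $a$ to zero. Its stationarity gives

$$\mathbb E^*[(H-\Lambda_k)a^p]=p\,\mathbb E^*[a^{p-1}(1+Q)].\tag{28}$$

Suppose $\beta_k\ge1$. Since $\beta\le\beta_k$, (22) gives $\|\zeta\|_q^*\lesssim\gamma_k\beta_k^{-1/2}$ for every $q$. Hence $\zeta_1=\zeta1\{\zeta>\kappa_k/2\}$ satisfies $\|\zeta_1\|_2^*\lesssim\gamma_k\beta_k^{-2p}$. When $\chi=1$ we have $H-\Lambda_k\ge\kappa_k/2-\zeta_1$. Insert this in (27) and (28), and bound the terms with $\zeta_1$ by Cauchy–Schwarz and (22):

$$\mathbb E^*Q^p\lesssim\frac n{\gamma_k}\mathbb E^*(1+Q)^{p-1}+\Big(\frac n{\gamma_k}\Big)^p,\qquad\mathbb E^*a^p\lesssim\frac{\mathbb E^*[a^{p-1}(1+Q)]}{\gamma_k}+\Big(\frac n{\gamma_k^2}\Big)^p.$$

Hölder's inequality now gives

$$\|\chi(1+Q)\|_p^*\lesssim n/\gamma_k,\qquad\|a\|_p^*\lesssim n/\gamma_k^2.\tag{29}$$

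For $\beta_k<1$, these bounds are already contained in (22).

If $\rho_k<1-\sigma_k$, then $\gamma_{k-1}\le2\gamma_k$. The extra customer starts no later than the next $k$-open time. By stationarity, the time until then has the same law as $a$.

If $\rho_k\ge1-\sigma_k$, then $\lambda_k\gtrsim\gamma_{k-1}$. Class $k$ leaves the waiting room in order of arrival, and a customer's wait is unaffected by later arrivals of its class. So the distributional Little law [20] applies:

$$\lambda_k^p\,\mathbb EW_k^p=\mathbb E[Q_k(Q_k-1)\cdots(Q_k-p+1)].\tag{30}$$

In both cases (29) yields

$$\|W_k\|_p^*\lesssim\frac n{\gamma_{k-1}\gamma_k}.\tag{31}$$

**The mean for $\beta_k\le1/2$.** Here $\Pi\asymp1$ and $w_k:=\frac12\sum_{i\le k}\lambda_i\mathbb ES_i^2\asymp n$. We use a work decomposition of the kind in [15]. With $U=V_k+R_{[k]}-\mathbb ER_{[k]}$, stationarity of $U^2$ gives $\mathbb E[UX_k]=w_k$. Equivalently,

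$$\gamma_k\mathbb EV_k=w_k+\mathbb E[UJ_k].$$

We have $\mathbb EJ_k=\gamma_k$ and $\|J_k\|_2\lesssim\sqrt n$. The product $a^2J_k$ is at most the sum of the squared ages of the customers of classes $i>k$ in service. So $\mathbb E[(1+a)^2J_k]\lesssim\gamma_k$. Replacing $V_k$ by its conditional mean and using (16) and (17),

$$|\mathbb E[UJ_k]|\lesssim\Big(\mathbb E\big[(\omega+|R_{[k]}-\mathbb ER_{[k]}|)^2J_k\big]\;\mathbb E\big[(1+a)^2J_k\big]\Big)^{1/2}\lesssim n\beta_k^{1/2}.$$

The work that starts service during the wait of the extra customer equals $nW_k+R(W_k-)-R(0)$. It consists of $V_k(0)$ and the work of the higher-priority arrivals during the wait. Wald's identity gives

$$\gamma_{k-1}\mathbb EW_k=\mathbb EV_k-\mathbb E[R(W_k-)-R(0)].$$

By (17), the variable $\sup_{t\ge0}(1+t)^{-1/4}|R(t)-\mathbb ER|$ has $L^2$ norm $O(\sqrt n)$. By (31), $\mathbb EW_k\lesssim\beta_k^{-2}$. So the last term is $O(\sqrt n\,\beta_k^{-1/2})=O(n\beta_k^{1/2}/\gamma_k)$. Therefore

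$$\mathbb EW_k=\frac{w_k}{\gamma_{k-1}\gamma_k}\big(1+O(\beta_k^{1/2})\big).\tag{32}$$

In particular, for some constant $c_0>0$ and all $\beta_k\le c_0$,

$$\mathbb E^*W_k\gtrsim\frac n{\gamma_{k-1}\gamma_k}.\tag{33}$$

**The mean for $\beta_k\ge c_0$.** Now $\|\zeta\|_2^*\lesssim\gamma_k\beta_k^{-1/2}$. Equation (27) with $p=1$ gives

$$n\mu=\kappa_k\,\mathbb E^*(1+Q)+O\big(\gamma_k\beta_k^{-1/2}\|Q\|_2^*\big).\tag{34}$$

When $\chi=1$, $W_k$ is the first time at which the departures exceed the higher-priority arrivals by $1+Q(0)$. Optional stopping gives $\mathbb E^*(1+Q)=\mathbb E^*\int_0^{W_k}(H-\Lambda_{k-1})\,dt$. All servers are busy on $[0,W_k)$. The maximal ergodic inequality bounds the starred $L^2$ norm of $\sup_{t>0}t^{-1}\int_0^t\zeta$ by $2\|\zeta\|_2^*$. Hence

$$\mathbb E^*(1+Q)=\kappa_{k-1}\mathbb E^*W_k+O\big(\gamma_k\beta_k^{-1/2}\|W_k\|_2^*\big).\tag{35}$$

Equation (34) implies $\|\chi(1+Q)\|_2^*\gtrsim n/\gamma_k$. The interpolation inequality $(\|\phi\|_2^*)^3\le\|\phi\|_1^*(\|\phi\|_4^*)^2$ and (29) turn this into $\mathbb E^*(1+Q)\gtrsim n/\gamma_k$. Then (35) implies $\|W_k\|_2^*\gtrsim n/(\gamma_{k-1}\gamma_k)$. The same interpolation with (31) proves (33) in this range too.

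Combining (20), (31), (33), Jensen's inequality and Little's law gives the main result.

**Theorem 2:** Under Assumptions 1–4, for every $p\ge1$ and every class $k$,

$$\mathbb EW_k^p\asymp\frac{\mathsf C(n,\rho)}{[n(1-\sigma_{k-1})(1-\sigma_k)]^p}.$$

The average numbers of waiting customers satisfy

$$\mathbb EQ_k\asymp\frac{\rho_k\,\mathsf C(n,\rho)}{(1-\sigma_{k-1})(1-\sigma_k)},\qquad\sum_{i\le k}\mathbb EQ_i\asymp\frac{\sigma_k\,\mathsf C(n,\rho)}{1-\sigma_k}.$$

The constants depend only on $p$, $K$, the service laws and $\rho_0$.

Inserting (29) and (31) into (34) and (35), and recalling (32), we also identify the leading terms.

**Theorem 3:** Under Assumptions 1–4, with $\beta_k=\sqrt n(1-\sigma_k)$, the following hold uniformly in $n$ and the arrival rates. If $\beta_k\ge1$, then

$$\mathbb E[W_k\mid W_k>0]=\frac{n\mu}{(n\mu-\Lambda_{k-1})(n\mu-\Lambda_k)}\big(1+O(\beta_k^{-1/2})\big).$$

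If $\beta_k\le1/2$, then

$$\mathbb EW_k=\frac{\sum_{i\le k}\lambda_i\mathbb ES_i^2}{2n^2(1-\sigma_{k-1})(1-\sigma_k)}\big(1+O(\beta_k^{1/2})\big).$$

### 4.4 Low-priority services of constant length

We show that some regularity is needed, even of a low-priority service law. Let $K=2$. Class 1 has rate $\lambda_1=n/2$ and exponential services of mean one. Class 2 has rate $n/2-\gamma$ and services of length exactly one. The construction of the stationary process and formula (30) remain valid.

We prove that $\mathbb EQ_1^2\gtrsim\log n$ when $\gamma$ is small and $n$ is large. We may assume $\|Q_1\|_2\le\sqrt n$. Put $N_1=Q_1+B_1$. Stationarity of $N_1^2$ gives $\mathbb E[N_1Y_1]=\lambda_1$, that is, $\mathbb EY_1^2=\lambda_1-\mathbb E[Q_1Y_1]$. Hence $\|Y_1\|_2\le2\sqrt n$.

For $0<\ell<1/2$, let $f$ be the function of period one that equals $(1-|t-\ell|/\ell)^+$ on $[0,1]$. Put $w=n\ell$ and

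$$T_0=\int_{(-1,0]}f\,dE_2,\qquad T_1=\int_{(0,1]}f\,dE_2.$$

These two variables have the same law, and their mean is at most $w$. Since class-2 services last exactly one unit, $T_1-T_0=\int_0^1f\,dB_2$. Since $B_2=n-N_1+Q_1-I$,

$$T_1=T_0+M+\Psi,\qquad M=-\int_0^1f\,(dN_1+Y_1\,dt),\qquad\Psi=\int_0^1fY_1\,dt-\int_0^1f'(Q_1-I)\,dt.$$

Given the past at time $0$, $M$ has mean zero and variance in $[w/3,w]$. Its fourth moment is $O(w^2)$ for $w\ge1$. So its conditional expectation of $\min(M^2,w^2)$ is at least $w/4$ once $w$ exceeds a constant $w_0$.

The function $\phi(x)=\sqrt{w^2+x^2}$ is convex and $1$-Lipschitz, and $\phi''\gtrsim1/w$ on $[-3w,3w]$. On the event $\{T_0\le2w\}$, which has probability at least $1/2$,

$$\phi(T_0+M)-\phi(T_0)-\phi'(T_0)M\gtrsim\min(M^2,w^2)/w.$$

The left side is nonnegative everywhere. Thus $\mathbb E\phi(T_0+M)-\mathbb E\phi(T_0)\ge c_1$ for an absolute constant $c_1>0$. Since $\mathbb E\phi(T_1)=\mathbb E\phi(T_0)$, it follows that $\mathbb E|\Psi|\ge c_1$.

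Now $\mathbb EI=\gamma$. So if $\gamma\le c_1/8$ and $w_0/n\le\ell\le c_1/(8\sqrt n)$, then

$$\mathbb E\Big|\frac1\ell\int_0^\ell Q_1-\frac1\ell\int_\ell^{2\ell}Q_1\Big|\ge c_1-2\ell\sqrt n-2\gamma\ge\frac{c_1}2.$$

Let $v(\ell)=\mathbb E(\ell^{-1}\int_0^\ell Q_1)^2$, which is at most $\mathbb EQ_1^2$. The parallelogram law gives $v(\ell)-v(2\ell)\ge c_1^2/16$. The permitted range contains on the order of $\log n$ dyadic values of $\ell$, and summing over them proves $\mathbb EQ_1^2\gtrsim\log n$. This summation over scales was suggested by the logarithmic lower bound for dynamic matching on a line in [21].

By (30), $\mathbb EQ_1^2=\lambda_1^2\mathbb EW_1^2+\lambda_1\mathbb EW_1$. This gives our last theorem.

**Theorem 4:** In this two-class system there is an absolute constant $c>0$ such that, for all large $n$ and $0<n(1-\rho)\le c$,

$$\mathbb EW_1^2\ge c\,\frac{\log n}{n^2}.$$

Thus the bound $O(n^{-2})$ of Theorem 2 fails, although class 1 has exponential services and load $1/2$.

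## 5. Conclusion

For regular service laws and total load bounded away from zero, Cobham's formula gives the correct order of the mean delay of every class, for any number of servers. Even for one class, this shows that the mean delay of the M/G/n queue is within constant factors of that of the M/M/n queue, including at loads where both are exponentially small.

Theorem 3 says which simple model describes a given class. When $1-\sigma_k\gg n^{-1/2}$, a delayed customer waits on average as if all classes had one exponential service law, which is the assumption of [1] and [2]. When $1-\sigma_k\ll n^{-1/2}$, the mean wait is asymptotically that at a single server of speed $n$, and the second moments of the service times matter.

Our constants are not explicit, and we have not proved uniformity as $\rho\to0$ or as the number of classes grows. Theorem 4 concerns the second moment. Whether constant low-priority services also change the order of the mean remains open.
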